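\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Deep Neuro-Adaptive Sliding Mode Control of Leader-Follower Teams: Counterexamples and Short Proofs of Two Corrected Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chaudhari, Nath and Bera state that their deep neuro-adaptive controller keeps the sliding variable of a leader-follower team inside a prescribed ball, drives it to zero, and keeps the network weights bounded, under gain conditions that do not involve the initial data. This letter shows that the statement is false. With two followers, both convergence and invariance can fail, however large the switching gain is. We then prove all three conclusions in two corrected forms, assuming that the leader reaches every follower and that the approximation domain contains an explicit neighbourhood of the leader's range. The first form keeps the controller and lets the switching gain depend on the initial data, which the counterexamples show to be unavoidable. The second keeps the original gain conditions and arbitrary initial weights, and changes the controller's non-distributed corrective signal. The proofs rest on two scalar differential inequalities and on one, respectively.
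\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{eader-follower} tracking asks a team of agents to reproduce a trajectory that only some of them observe. When the agents have unknown nonlinear dynamics, a common design gives each of them a neural network that is tuned online. For higher-order agents on a directed graph, Zhang and Lewis \cite{ZL} combined such networks with a sliding variable built from neighbourhood errors.

Two later developments bear on this design. Le et al.\ \cite{Le} gave online update laws for the inner layers of a deep neural network (DNN). Arabi et al.\ \cite{Arabi} used restricted potential functions to keep a trajectory in the region where a network approximation is valid. Chaudhari, Nath and Bera \cite{CNB} join these ingredients with sliding mode control (SMC). Their main theorem asserts invariance of a prescribed ball, convergence of the sliding variable, and boundedness of the weights. Its proof uses a four-part Lyapunov function, a matrix Lyapunov equation, generalized gradients and a nonsmooth LaSalle--Yoshizawa theorem.

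We set out to simplify that proof. \emph{This cannot be done for the theorem as printed, because the theorem is false.} We know of no other proof and of no earlier correction. What can be done is to give short proofs of all its conclusions after changing either the gain condition or one term of the controller.

The tools are classical. Finite-time tracking by signum feedback on directed graphs appears in \cite{CRM}. Maximum-type Lyapunov functions are standard in consensus \cite{Moreau,CR} and, with weights, for positive systems \cite{Rantzer}. Inverting the graph matrix to decouple the sliding dynamics is the idea of \cite{Khoo}. The cancellation between the potential and the outer update law is that of \cite{Arabi,CNB}.

The contributions are listed below. The positive results assume that the leader reaches every follower, that the bounds of \cite{CNB} hold (Assumption~\ref{as:1}), and that the approximation domain is large enough (Assumption~\ref{as:2}).
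\begin{enumerate}
\item We give two explicit counterexamples to \cite[Theorem~1]{CNB}, one to convergence and one to invariance (Proposition~\ref{prop}).
\item For the unchanged controller, we prove all three conclusions, with finite-time convergence, when the switching gain exceeds an explicit threshold depending on the initial data (Theorem~\ref{th:1}). The original gains suffice for small initial errors and outer weights (Corollary~\ref{cor}).
\item For a modified corrective signal, we prove all three conclusions under the original gain conditions, for all initial weights and on the whole ball (Theorem~\ref{th:2}).
\end{enumerate}
The proofs use none of the four devices listed above and no result of \cite{CNB}.

Notation: $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ the maximum norm, $\|\cdot\|_F$ the Frobenius norm, and $\|y\|_P=(y^\top Py)^{1/2}$. The least singular value is $\underline\sigma(\cdot)$, and $\underline1$ is the all-ones vector. Vector inequalities and $\sgn$ act componentwise. Differential relations hold almost everywhere.

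\section{Mathematical Preliminaries}
There are $N$ followers. Follower $i$ listens to follower $j$ with weight $a_{ij}\ge0$, where $a_{ii}=0$, and to the leader with weight $b_i\ge0$. Put
\[
A=[a_{ij}],\quad d_i=\textstyle\sum_j a_{ij},\quad \Delta=\diag(d_i+b_i),
\]
and $H=\Delta-A$. Thus $\Delta$ and $H$ are the matrices $D+B$ and $L+B$ of \cite{CNB}. Throughout, there is a directed path from the leader to every follower.

\begin{lemma}\label{lem:1}
The matrix $H$ is invertible and $q=H^{-1}\underline1$ has positive entries. Let $p_i=1/q_i$ and $P=\diag(p_i)$. If $y\neq0$ and $p_i|y_i|=\|Py\|_\infty$, then $(Hy)_i$ is nonzero and has the sign of $y_i$.
\end{lemma}
\begin{IEEEproof}
Suppose $Hy\ge0$ and $y_i=\min_jy_j<0$. No term of $(Hy)_i=b_iy_i+\sum_ja_{ij}(y_i-y_j)$ is positive, so all vanish. Hence $b_i=0$, and every follower to which $i$ listens also attains the minimum. Following a path back to the leader gives a contradiction. Thus $Hy\ge0$ implies $y\ge0$. It follows that $H$ is invertible and $q\ge0$, and then $(d_i+b_i)q_i=1+(Aq)_i$ gives $q_i>0$.

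For the last assertion, assume by symmetry that $y_i>0$, and let $Y=p_iy_i$. The vector $z=Yq-y$ is nonnegative and $z_i=0$. Therefore $Y-(Hy)_i=(Hz)_i=-(Az)_i\le0$.
\end{IEEEproof}

We write $\underline p=\min_ip_i$. Only the following properties of the potentials of \cite{Arabi} are needed.

\begin{definition}
Fix $\mu>0$. A restricted potential is $\Upsilon(z)=F(z^2)$, $0\le z<\mu$, where $F\in C^1([0,\mu^2))$, $F(0)=0$, $F'>0$, and $F\to\infty$ at $\mu^2$. We put $\Upsilon_d(z)=F'(z^2)$.
\end{definition}

\section{Multi-agent System Dynamics}
Each agent has a state $x_i=(x_i^1,\dots,x_i^M)$, $M\ge2$, and index $0$ denotes the leader. The dynamics are $\dot x_i^m=x_i^{m+1}$ for $m<M$, and
\begin{equation}\label{eq:plant}
\dot x_0^M=f_0(x_0,t),\qquad \dot x_i^M=f_i(x_i,t)+u_i+\omega_i(t)
\end{equation}
for $1\le i\le N$. The functions $f_i$ are unknown, and $\omega_i$ is a disturbance. Stack the follower quantities into vectors $x^m,f,u,\omega\in\mathbb R^N$. The synchronization errors and the total uncertainty are
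\[
e^m=H(\underline1x_0^m-x^m),\qquad w=f+\omega-\underline1f_0 .
\]
Then $\dot e^m=e^{m+1}$ for $m<M$, and $\dot e^M=-H(u+w)$.

\section{Controller Design}
Choose $\bar\lambda=(\lambda_1,\dots,\lambda_{M-1})^\top$ so that the companion matrix $\Lambda$ with last row $-\bar\lambda^\top$ is Hurwitz. Define
\[
r=e^M+\sum_{m<M}\lambda_me^m,\qquad \eta=\sum_{m<M}\lambda_me^{m+1},
\]
so that
\begin{equation}\label{eq:r}
\dot r=\eta-H(u+w).
\end{equation}
With $\mathcal E=[e^1,\dots,e^{M-1}]$ and $l=(0,\dots,0,1)^\top$, we have $\dot{\mathcal E}=\mathcal E\Lambda^\top+rl^\top$. Hence
\begin{equation}\label{eq:voc}
\mathcal E(t)=\mathcal E(0)e^{\Lambda^\top t}+\int_0^tr(\theta)l^\top e^{\Lambda^\top(t-\theta)}\,d\theta .
\end{equation}
Let $E_0\ge\|\mathcal E(0)\|_F$. The matrix $e^{\Lambda t}$ decays exponentially, and $e^M=r-\mathcal E\bar\lambda$. So there is a constant $C_\Lambda$, depending only on $\bar\lambda$, such that $\|r\|_P\le z$ on $[0,t]$ implies
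\begin{equation}\label{eq:R}
\|e^m(t)\|,\ \|\eta(t)\|\le R(z):=C_\Lambda\big(E_0+z/\sqrt{\underline p}\big)
\end{equation}
for $1\le m\le M$.

On a compact set $\Omega\subset\mathbb R^M$, write $f=W^\top\rho+\epsilon$. Here $W$ and $\rho$ are the outer weights and features of an ideal DNN with inner weights $V_0,\dots,V_k$. Follower $i$ uses the estimate $\hat f_i=\hat W_i^\top\hat\rho_i$. Its feature vector $\hat\rho_i$ is obtained from $x_i$ by alternately applying the matrices $\hat V_{i,0}^\top,\dots,\hat V_{i,k}^\top$ and continuous activation functions. Let $\hat\rho$ stack the $\hat\rho_i$, and let $\hat V_j=\diag_i(\hat V_{i,j})$.

\begin{assumption}\label{as:1}
The leader stays in a compact set $\Omega_0$, with $\|\underline1f_0\|\le f_m$, and $\|\omega\|\le\omega_m$. The ideal weights satisfy $\|W\|_F\le W_m$ and $\|V_j\|_F\le V_m$, with $V_m>0$. When all $x_i$ lie in $\Omega$, we have $\|\rho\|\le\rho_m$, $\|\hat\rho\|\le\hat\rho_m$ and $\|\epsilon\|\le\epsilon_m$.
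\end{assumption}

\begin{assumption}\label{as:2}
The set $\Omega$ contains the closed ball of radius $\sqrt M\|H^{-1}\|R(\mu)$ about each point of $\Omega_0$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:1} is that of \cite{CNB}. Assumption~\ref{as:2} is our quantitative replacement for the requirement in \cite[Remark~1]{CNB} that $\Omega$ accommodate the leader and the admissible errors. It does not involve the control gains, and it can be dropped if the bounds of Assumption~\ref{as:1} hold globally.
\end{remark}

By \eqref{eq:R} and the definition of $e^m$, as long as $\|r\|_P<\mu$ every follower is in $\Omega$. Consequently $\|\hat\rho\|\le\hat\rho_m$ and
\begin{equation}\label{eq:w}
\|w\|\le w_m:=W_m\rho_m+\epsilon_m+\omega_m+f_m .
\end{equation}

The control law of \cite{CNB} is
\begin{equation}\label{eq:u}
u=\Delta^{-1}\eta+\gamma_1r+\gamma_2\sgn(r)-\hat f+c,
\end{equation}
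with the corrective signal
\begin{equation}\label{eq:c}
c=-H^{-1}A\hat f .
\end{equation}
Its global update laws, written for the diagonal blocks that make up the weight matrices, are
\begin{align}
\dot{\hat W}_i&=-\Upsilon_d(\|r\|_P)\,p_i(d_i+b_i)\,r_iK_i\hat\rho_i,\label{eq:W}\\
\dot{\hat V}_{i,j}&=-\Upsilon_d(\|r\|_P)(d_i+b_i)\,\chi_{i,j}(t)\,v_{i,j}(r_i,t)\,I_j.\label{eq:V}
\end{align}
Here $K_i$ is symmetric positive definite, $\chi_{i,j}\in\{0,1\}$ is a switching signal, and $I_j$ is the indicator of $\underline V_j\le\|\hat V_j\|_F\le\overline V_j$. Also $\|v_{i,j}\|_F\le\psi(\sqrt{p_i}|r_i|)\sqrt{p_i}|r_i|$ for a positive increasing function $\psi$.

The right-hand sides are measurable and locally bounded on $\{\|r\|_P<\mu\}$, and solutions are taken in Filippov's sense. Along a solution, $\sgn(r)$ thus stands for a vector $s(t)\in[-1,1]^N$ with $s_i=\sgn(r_i)$ whenever $r_i\ne0$. Solutions exist locally, and a maximal solution that stays in a compact subset of the domain is defined for all $t\ge0$ \cite[\S7]{Filippov}.

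The gain conditions of \cite{CNB} are
\begin{align}
\gamma_1&>\frac{\|A\|\|\bar\lambda\|}{\|H\|\underline\sigma(\Delta)}+\frac1{2\alpha}\Big(\frac{\|A\|\|\Lambda\|_F\|\bar\lambda\|}{\underline\sigma(\Delta)}+\frac{\|P_1\|}{\underline p}\Big)^2,\label{eq:g1}\\
\gamma_2&\ge w_m+\frac{\|\Delta\|}{\|H\|}\big(W_m\hat\rho_m+2(k+1)V_m\psi(\mu)\big),\label{eq:g2}
\end{align}
where $\alpha>0$ and $\Lambda^\top P_1+P_1\Lambda=-\alpha I$. They imply $\gamma_1>0$ and $\gamma_2>w_m$. Theorem~1 of \cite{CNB} claims that \eqref{eq:u}--\eqref{eq:g2} and $\|r(0)\|_P<\mu$ give the following property.
\begin{quote}
(S) Every maximal solution is defined for all $t\ge0$, satisfies $\|r(t)\|_P<\mu$ and $r(t)\to0$, and has bounded weights $\hat W_i$, $\hat V_{i,j}$.
\end{quote}
Section~\ref{sec:ex} refutes this claim. Both corrections use the function
\begin{equation}\label{eq:energy}
\mathcal V=\Upsilon(\|r\|_P)+\sum_i\hat W_i^\top K_i^{-1}\hat W_i ,
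\end{equation}
which involves neither the ideal weights, nor the inner layers, nor $\mathcal E$.

For the first correction, choose any level $\bar{\mathcal V}>\mathcal V(0)$. Put $\nu=\Upsilon^{-1}(\bar{\mathcal V})<\mu$, $\varrho=\nu/\sqrt{\underline p}$, $\kappa=\max_i\|K_i\|$, and
\begin{align*}
\bar\eta&=\|A\Delta^{-1}\|R(\nu),\qquad Y_0=\|PH^{-1}r(0)\|_\infty,\\
G&=\|H^{-1}\|\big(\bar\eta+\|\Delta\|\hat\rho_m\sqrt{\kappa\bar{\mathcal V}}\big),\\
C&=2\|P\|\varrho\big(\bar\eta+\|H\|(\gamma_1\varrho+w_m)\big)\max_{[0,\nu]}\Upsilon_d .
\end{align*}
None of these numbers depends on $\gamma_2$.

\begin{theorem}[Original controller]\label{th:1}
Consider \eqref{eq:plant} with \eqref{eq:u}--\eqref{eq:V}, under Assumptions~\ref{as:1} and~\ref{as:2}. Suppose that $\|r(0)\|_P<\mu$, $\gamma_1\ge0$ and
\begin{equation}\label{eq:gain}
\gamma_2>w_m+G+\frac{CY_0}{\underline p\,(\bar{\mathcal V}-\mathcal V(0))}.
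\end{equation}
Then (S) holds. Moreover, $r(t)=0$ for all
\[
t\ge T:=\frac{Y_0}{\underline p\,(\gamma_2-w_m-G)} .
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:1}.
\end{IEEEproof}

To obtain gains that do not depend on the initial data, replace \eqref{eq:c} by
\begin{equation}\label{eq:cstar}
\begin{split}
c={}&H^{-1}A(\Delta^{-1}\eta-\hat f)\\
&+\big(\|H\|H^{-1}-I\big)\big(\gamma_1r+\gamma_2\sgn(r)\big).
\end{split}
\end{equation}

\begin{theorem}[Original gains]\label{th:2}
Consider \eqref{eq:plant} with \eqref{eq:u}, \eqref{eq:W}, \eqref{eq:V} and \eqref{eq:cstar}, under Assumptions~\ref{as:1} and~\ref{as:2}. Suppose that $\gamma_1>0$ and $\gamma_2\ge w_m$, as is the case under \eqref{eq:g1}--\eqref{eq:g2}. Then (S) holds for all initial weights whenever $\|r(0)\|_P<\mu$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:2}.
\end{IEEEproof}

\begin{remark}
Both \eqref{eq:c} and \eqref{eq:cstar} contain $H^{-1}$, so neither is distributed in general. The signal \eqref{eq:cstar} requires more communication, since it uses the other agents' entries of $r$ and $\eta$ as well as those of $\hat f$. For one follower the two signals coincide.
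\end{remark}

\begin{corollary}\label{cor}
(i) Under the hypotheses of either theorem, every follower stays in $\Omega$, $\|e^m(t)\|\le R(\mu)$, and $x_i(t)-x_0(t)\to0$.

(ii) Let Assumptions~\ref{as:1} and~\ref{as:2} hold with some $E_0>0$, and fix $\gamma_1\ge0$ and $\gamma_2>w_m$. Then the original controller \eqref{eq:u}--\eqref{eq:V} satisfies (S) whenever all $e^m(0)$ and $\hat W_i(0)$ are sufficiently small.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:3}.
\end{IEEEproof}

The bound $R(\mu)$ takes the place of the bound $\|e^m\|_P<\mu$ in \cite[Corollary~1]{CNB}. The latter cannot follow from a condition on $r$ alone, because $r(0)=0$ allows $e^1(0)$ to be arbitrarily large.

\section{Counterexamples}\label{sec:ex}
Take $N=M=2$, $\lambda_1=1$, and the path $0\to1\to2$ with unit weights. Then
\[
H=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\quad \Delta=I,\quad P=\diag(1,\tfrac12),
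\]
and $H^{-1}A=A$. Let $f_0=f_1=f_2=0$ and $\omega=(1,0)^\top$. As in the simulation of \cite{CNB}, let all activations be $\tanh$, the functions $v_{i,j}$ continuous, and the bounds $\underline V_j$ positive. The depth, the widths and the potential are arbitrary.

With zero ideal weights and $\omega_m=1$, the bounds of Assumption~\ref{as:1} hold globally. Thus $\Omega$ can be taken as large as Assumption~\ref{as:2} requires.

\begin{proposition}\label{prop}
For this system with \eqref{eq:u}--\eqref{eq:V}, let $\gamma_1>0$, $0<\mu<1/(\sqrt2\gamma_1)$ and $\gamma_2\ge1$.

(a) For every $\xi\in(0,\sqrt2\mu)$ there is a solution with $r(t)\equiv(0,\xi)^\top$, so that $0<\|r(t)\|_P<\mu$ and $r\not\to0$.

(b) There is a solution with zero initial weights and $\|r(0)\|_P<\mu$ along which $\|r\|_P$ reaches $\mu$ in finite time.
\end{proposition}
\begin{IEEEproof}
The control law reads
\begin{align*}
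u_1&=e_1^2+\gamma_1r_1+\gamma_2s_1-\hat f_1,\\
u_2&=e_2^2+\gamma_1r_2+\gamma_2s_2-\hat f_2-\hat f_1 ,
\end{align*}
where the superscript $2$ indicates the velocity error.

(a) Place the leader and follower 1 at rest at $(\xi,0)$, and follower 2 at rest at $(0,0)$. Then $e^2=0$ and $r=(0,\xi)^\top$. Give follower 1 positive inner weights, so that $\hat\rho_1\neq0$, and choose $\hat W_1(0)$ so that $\hat f_1=\gamma_2+\gamma_1\xi$.

Since $r_1=0$, the weights of follower 1 do not move. Since $x_2=0$ and $\tanh0=0$, we have $\hat\rho_2=0$ and $\hat f_2=0$, whatever the weights of follower 2 are. Thus $u_2=0$. Also $u_1+\omega_1=0$ for
\[
s_1=1-\frac{1-\gamma_1\xi}{\gamma_2},
\]
which lies in $(0,1)$ because $0<\gamma_1\xi<1\le\gamma_2$. All agents therefore remain at rest. As $|s_1|<1$, this is an ordinary sliding motion: the vector field points towards $r_1=0$ from both sides.

(b) Let the leader rest at the origin, and start all weights at zero. The indicators in \eqref{eq:V} vanish, so $\hat\rho\equiv0$ and $\hat f\equiv0$. On $\{r_1>0,\ r_2>0\}$ the error system is affine, with $\dot e^1=e^2=r-e^1$ and
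\[
\dot r_1=-\gamma_1r_1-\gamma_2-1,\qquad \dot r_2=e_1^2+\gamma_1(r_1-r_2)+1 .
\]
Consider the state with $e^2=0$, $r_1=\varepsilon>0$ and $r_2=\sqrt{2(\mu^2-\varepsilon^2)}$. There $\|r\|_P=\mu$, and
\[
r^\top P\dot r=-\varepsilon(\gamma_1\varepsilon+\gamma_2+1)+\tfrac12r_2\big(1+\gamma_1(\varepsilon-r_2)\big).
\]
As $\varepsilon\downarrow0$ this tends to $\mu(1-\sqrt2\gamma_1\mu)/\sqrt2>0$. Fix $\varepsilon$ for which it is positive. Running the affine system backwards from this state for a short time gives the required initial condition.
\end{IEEEproof}

Condition \eqref{eq:g1} does not involve $\mu$. We may therefore choose $\gamma_1$ satisfying \eqref{eq:g1}, then $\mu<1/(\sqrt2\gamma_1)$, and then any $\gamma_2$ satisfying \eqref{eq:g2}. Each part of Proposition~\ref{prop} then contradicts \cite[Theorem~1]{CNB}.

The examples also show why \eqref{eq:gain} depends on the initial data. In (a) the initial agent states do not depend on $\gamma_2$, so no $\gamma_2$ serves all initial weights. In (b) the weights are zero, so no $\gamma_2$ serves the whole ball even for fixed weights.

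The faulty step in \cite[Appendix~I]{CNB} is the use of $\|H\|\,\|r\|_P$ as a lower bound for $r^\top PH\sgn(r)$. In our example, at $r=(\varepsilon,1)^\top$ with $\varepsilon>0$, the latter equals $\varepsilon$. This is separate from the known flaw in some constructions of graph Lyapunov matrices \cite{ZLQL}, since here $PH+H^\top P$ is positive definite.

\section{Conclusion}
The stability theorem of \cite{CNB} fails for a path with two followers. When the leader reaches every follower and Assumptions~\ref{as:1} and~\ref{as:2} hold, its conclusions are recovered by short arguments, either with a switching gain that depends on the initial data or with a modified corrective signal. We have not determined the least switching gain for the original controller, and \eqref{eq:gain} may be conservative.

\appendices
\section{Proof of Theorem \ref{th:1}}\label{app:1}
We begin with two facts that hold for either corrective signal. First, $\hat V_j$ does not move while $\|\hat V_j\|_F>\overline V_j$. Hence
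\begin{equation}\label{eq:inner}
\|\hat V_j(t)\|_F\le\max\{\|\hat V_j(0)\|_F,\overline V_j\}.
\end{equation}
Second, by \eqref{eq:W}, the $i$-th summand in \eqref{eq:energy} has derivative $-2\Upsilon_d\,p_i(d_i+b_i)r_i\hat f_i$. Hence
\begin{equation}\label{eq:key}
\dot{\mathcal V}=2\Upsilon_d(\|r\|_P)\,r^\top P(\dot r-\Delta\hat f).
\end{equation}

Substituting \eqref{eq:u} and \eqref{eq:c} into \eqref{eq:r}, and using $H+A=\Delta$, gives
\begin{equation}\label{eq:loop}
\dot r=A\Delta^{-1}\eta+\Delta\hat f-H(\gamma_1r+\gamma_2s+w).
\end{equation}
Let $[0,\tau)$ be the largest interval on which the given solution exists and $\mathcal V<\bar{\mathcal V}$. On it, $\|r\|_P<\nu$ and $\|\hat W_i\|^2\le\kappa\bar{\mathcal V}$. By \eqref{eq:R} and \eqref{eq:w},
\begin{gather*}
\|r\|\le\varrho,\qquad \|A\Delta^{-1}\eta\|\le\bar\eta,\\
\|w\|\le w_m,\qquad \|\hat f\|\le\hat\rho_m\sqrt{\kappa\bar{\mathcal V}} .
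\end{gather*}

\emph{Step 1: $r$ vanishes by time $T$.} Put $y=H^{-1}r$ and $Y=\|Py\|_\infty$. Both are locally absolutely continuous, and \eqref{eq:loop} gives
\[
\dot y=-\gamma_1r-\gamma_2s-w+g,
\]
where $g=H^{-1}(A\Delta^{-1}\eta+\Delta\hat f)$ satisfies $\|g\|\le G$.

Take a time at which this equation holds and $Y$ is positive and differentiable. Choose $i$ with $Y=p_i|y_i|$, and let $\sigma$ be the sign of $y_i$ at that time. The function $Y-\sigma p_iy_i$ is nonnegative and vanishes there, so $\dot Y=\sigma p_i\dot y_i$. By Lemma~\ref{lem:1}, $\sigma r_i>0$, and so $\sigma s_i=1$. Therefore
\[
\dot Y\le-\underline p\,(\gamma_2-w_m-G)<0
\]
almost everywhere on $\{Y>0\}$. Since $Y(0)=Y_0$, it follows that $r(t)=0$ for $T\le t<\tau$.

\emph{Step 2: $\mathcal V$ cannot reach $\bar{\mathcal V}$.} Since $|s_j|\le1$,
\[
r_i(Hs)_i=(d_i+b_i)|r_i|-r_i\sum_ja_{ij}s_j\ge0 .
\]
The switching term can thus be dropped from \eqref{eq:key}, which leaves
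\[
\dot{\mathcal V}\le2\Upsilon_d\,r^\top P\big(A\Delta^{-1}\eta-H(\gamma_1r+w)\big)\le C .
\]
By Step 1 and \eqref{eq:key}, $\dot{\mathcal V}=0$ after time $T$. Hence on $[0,\tau)$,
\[
\mathcal V(t)\le\mathcal V(0)+CT<\bar{\mathcal V},
\]
where the last inequality is \eqref{eq:gain}.

Together with \eqref{eq:inner} and $x_i\in\Omega$, this bound confines the solution to a compact subset of its domain on which $\mathcal V<\bar{\mathcal V}$. Thus $\tau=\infty$, and all the assertions follow. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:2}}\label{app:2}
With \eqref{eq:cstar} we have $Hu=\eta-\Delta\hat f+\|H\|(\gamma_1r+\gamma_2s)$, so
\[
\dot r-\Delta\hat f=-\|H\|(\gamma_1r+\gamma_2s)-Hw .
\]
By \eqref{eq:w}, $|(Hw)_i|\le\|H\|\gamma_2$ for each $i$. Since $r_is_i=|r_i|$, identity \eqref{eq:key} gives
\begin{equation}\label{eq:diss}
\dot{\mathcal V}\le-2\gamma_1\|H\|\,\Upsilon_d(\|r\|_P)\,\|r\|_P^2 .
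\end{equation}
Thus $\mathcal V\le\mathcal V(0)$. This bounds the $\hat W_i$ and gives $\|r\|_P\le\Upsilon^{-1}(\mathcal V(0))<\mu$. With \eqref{eq:inner} and $x_i\in\Omega$, the solution stays in a compact subset of its domain and exists for all time.

On this set $\dot r$ is bounded and $\Upsilon_d$ has a positive lower bound. By \eqref{eq:diss}, $r$ is square integrable. A square integrable Lipschitz function tends to zero (Barbalat's lemma), so $r(t)\to0$. \hfill$\blacksquare$

\section{Proof of Corollary \ref{cor}}\label{app:3}
(i) The first two assertions follow from \eqref{eq:R} and Assumption~\ref{as:2}. Since $r\to0$ and $e^{\Lambda t}$ decays exponentially, \eqref{eq:voc} gives $\mathcal E\to0$. Then $e^M=r-\mathcal E\bar\lambda\to0$, and $\underline1x_0^m-x^m=H^{-1}e^m\to0$ for every $m$.

(ii) Decreasing $E_0$ preserves Assumption~\ref{as:2}, and $G\to0$ as $(E_0,\bar{\mathcal V})\to0$. Fix positive $E_0$ and $\bar{\mathcal V}$ so small that $G<\gamma_2-w_m$. This also fixes $C$. As the $e^m(0)$ and $\hat W_i(0)$ tend to zero, so do $\mathcal E(0)$, $Y_0$ and $\mathcal V(0)$. Hence \eqref{eq:gain} holds for all sufficiently small such data, and Theorem~\ref{th:1} applies. \hfill$\blacksquare$

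\end{document}
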